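# A Short Proof That Uncapacitated Regenerator Location Is Polynomial on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yıldız and Karaşan (2017) proved that a minimum cost regenerator placement on a ring can be found in polynomial time when edges are uncapacitated and regenerator usage is free. Placement costs, edge lengths, and demands are arbitrary, and routes are not fixed in advance. We give a short, self-contained proof of this theorem. We cut the ring at one regenerator and observe that the nodes able to reach it form a prefix and a suffix of the resulting path. Once these two intervals are chosen, a single shortest path computation solves what remains.

**Keywords:** regenerator location • ring networks • polynomial time algorithms • shortest paths

## 1. Introduction

An optical signal can travel only a limited distance before it must be regenerated. Regenerator sites are expensive, so a network designer looks for the cheapest set of sites that lets every demand reach its destination. The problem is NP-hard on general graphs (Chen et al. 2010), which makes it natural to study simple topologies. The ring is the simplest one that leaves a choice of route. Each demand may go either way around, and these choices interact through the regenerators that the demands share.

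Flammini et al. (2011) give polynomial algorithms for paths and rings with unit costs, unit lengths, and fixed routes. Yıldız and Karaşan (2017) introduce the regenerator location problem in flexible optical networks (RLP-FON) and its uncapacitated version (RLP-FON-U). Their complexity analysis culminates in their Theorem 7, which removes all three restrictions: *RLP-FON-U is solvable in polynomial time on a ring when the regenerator usage cost $\eta$ is zero.* This is the theorem we reprove, and theirs is the only earlier proof we know.

That proof first treats paths, using a single-demand algorithm, three lemmas on the relative position of two demands, and a recursion over the demands. For rings, it shows that consecutive regenerators within reach of each other form a forest in an optimal solution. It then treats separately the solutions with fewer than four regenerators, those forming one tree, and those forming several trees. In the last case it enumerates $O(n^4)$ quadruples of nodes, where $n$ is the size of the ring. For each quadruple it rewrites the demands by a further case analysis, solves two path instances, and tests the results for feasibility.

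We keep two ideas from that proof: reducing the ring to polynomially many path instances, and replacing demands by connections to a guessed regenerator. Cutting a circle at a guessed member of the solution is also a standard device for circular-arc problems. Our treatment of paths rests on the familiar covering condition for a fixed route; see Capar et al. (2013) for refueling stations and Mertzios et al. (2013) for hop limits. Sugishita et al. (2024) use the interval structure of this condition, and solving interval covering problems as shortest path problems is classical.

The new step is Lemma 2, which describes every nonempty feasible placement on a ring in the same way. It needs no structural property of optimal solutions and no case analysis on the number or position of the regenerators. Our contributions are as follows.

- We prove the ring theorem (uncapacitated edges, $\eta=0$) in its full generality from two elementary lemmas. The corresponding path theorem, Theorem 6 of Yıldız and Karaşan (2017), is proved along the way.
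- Under the same assumptions, we reduce a ring instance to $n(n+1)^2$ shortest path problems in acyclic graphs. Every candidate solution produced is automatically feasible.

## 2. Mathematical Model

An instance of RLP-FON-U with $\eta=0$ consists of the following data:

- an undirected graph $G=(N,E)$ with edge lengths $l(e)\ge 0$;
- placement costs $h_i\ge 0$ for $i\in N$;
- a nonempty set $D$ of demands, each a pair $(s,t)$ of nodes;
- an optical reach $\Delta$.

Since edges are uncapacitated, only the modulation level with the longest reach matters, and $\Delta$ denotes that reach. Following Yıldız and Karaşan (2017), we assume $l(e)\le\Delta$ for every edge, as longer edges cannot be used. Every instance on a connected graph is then feasible.

**Definition 1.** Let $R\subseteq N$. An *$R$-light-path* is a walk that can be split, at visits to nodes of $R$, into pieces of length at most $\Delta$. A walk with a single node qualifies. The set $R$ *serves* $(s,t)$ if an $R$-light-path joins $s$ and $t$, and it is *feasible* if it serves every demand. The problem is to find a feasible $R$ minimizing $h(R)=\sum_{i\in R}h_i$.

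The original definition requires each piece to be a simple path. This gives the same feasible sets, because a piece can be shortened to a simple path with the same ends. Two facts are immediate from Definition 1.

- **(F1)** Every subwalk of an $R$-light-path, taken in either direction, is an $R$-light-path.
- **(F2)** If $R$ serves $(s,r)$ and $(r,t)$, and $r\in R$, then $R$ serves $(s,t)$.

Running times count arithmetic operations and comparisons.

## 3. Problem Complexity on Paths and Rings

We solve the problem on paths first and then reduce rings to paths. A final subsection, which the main proof does not use, shows why capacities are excluded.

### 3.1. Path Networks

Let $G$ be a path with nodes $0,1,\dots,n$ in this order. For $i\le j$, let $[i,j]$ denote the subpath from $i$ to $j$, or its node set. By (F1), we may write each demand as $(s,t)$ with $s\le t$. The *overlap* of two subpaths is the total length of their common edges.

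**Lemma 1.** *A set $R$ serves $(s,t)$ if and only if $[s,t]$ and $[i,j]$ have overlap at most $\Delta$ for all consecutive elements $i<j$ of $R\cup\{0,n\}$.*

**Proof.** If the condition holds, split $[s,t]$ at its inner nodes that belong to $R$. Each piece lies in one such $[i,j]$, so it has length at most $\Delta$.

Conversely, suppose that an $R$-light-path runs from $s$ to $t$ and that $[s,t]\cap[i,j]=[u,v]$ with $u<v$. Consider its subwalk that ends at the first visit to $v$ and starts at the last earlier visit to $u$. All inner nodes of this subwalk lie strictly between $u$ and $v$, so none is in $R$. The subwalk therefore lies within one piece, and $[u,v]$ has length at most $\Delta$. □

**Theorem 1.** *On a path with $n$ edges, RLP-FON-U with $\eta=0$ can be solved in $O(n^2|D|)$ time, with an optimal solution that uses neither end node.*

**Proof.** The condition in Lemma 1 does not depend on whether $0$ or $n$ belongs to $R$, so we may restrict attention to $R\subseteq\{1,\dots,n-1\}$. Build an acyclic digraph on $\{0,\dots,n\}$ with an arc $(i,j)$ whenever $i<j$ and $[i,j]$ has overlap at most $\Delta$ with $[s,t]$ for every $(s,t)\in D$. Give this arc cost $h_j$ if $j<n$, and cost zero if $j=n$.

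By Lemma 1, $R$ is feasible exactly when it is the set of inner nodes of a directed path from $0$ to $n$. That path costs $h(R)$, so a shortest path gives an optimal solution. Using prefix sums of the edge lengths, we build the digraph in $O(n^2|D|)$ time. A shortest path then takes $O(n^2)$ time. □

### 3.2. Ring Networks

Let $G$ be a ring with $n$ nodes. For $r\in N$, number the nodes $0,1,\dots,n-1$ clockwise, starting with $r=0$. Cutting the ring at $r$ gives a path $G_r$ with nodes $0,1,\dots,n$, in which both $0$ and $n$ are copies of $r$. Edges keep their lengths and nodes keep their costs.

The cut destroys only light-paths that visit $r$. If $r$ is a regenerator, the demands using such light-paths can all be replaced by two demands, one at each end of $G_r$. To make this precise, for $a,b\in\{0,\dots,n\}$ put

$$Q=[0,a]\cup[b,n],$$

where the two intervals may overlap. Let $I(r,a,b)$ be the instance on the path $G_r$ with demand set

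$$\{(0,a),\,(b,n)\}\;\cup\;\{(s,t)\in D:\ s\notin Q\ \text{ or }\ t\notin Q\}.$$

We say that a demand of $D$ is *dropped* if both its ends lie in $Q$, and *kept* otherwise.

**Lemma 2.** *Let $r\in R\subseteq N$ and $R'=R\setminus\{r\}$. Then $R$ is feasible for the ring if and only if $R'$ is feasible for $I(r,a,b)$ for some $a,b\in\{0,\dots,n\}$.*

**Proof.** Suppose that $R'$ is feasible for $I(r,a,b)$. Identifying $0$ with $n$ turns $R'$-light-paths of $G_r$ into $R$-light-paths of $G$, so $R$ serves the kept demands. Every node of $Q$ lies on the light-path for $(0,a)$ or on the one for $(b,n)$. By (F1), it has an $R$-light-path to $r$. By (F2), $R$ also serves the dropped demands.

Conversely, suppose that $R$ is feasible for the ring. Let $a$ be the largest node such that $R'$ serves $(0,a)$ in $G_r$, and let $b$ be the smallest node such that $R'$ serves $(b,n)$ in $G_r$. Both exist, since $(0,0)$ and $(n,n)$ are served. It remains to check the kept demands.

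Take $(s,t)\in D$ and an $R$-light-path $P$ from $s$ to $t$ in $G$. If $P$ avoids $r$, it is an $R'$-light-path in $G_r$, so $R'$ serves $(s,t)$. If $P$ visits $r$, then by (F1) its part up to the first such visit is an $R'$-light-path in $G_r$ from $s$ to $0$ or to $n$. Hence $s\le a$ or $s\ge b$; that is, $s\in Q$. The same argument applied to the reverse of $P$ gives $t\in Q$, so the demand is dropped. □

**Theorem 2** (Yıldız and Karaşan 2017, Theorem 7)**.** *On a ring, RLP-FON-U with $\eta=0$ can be solved in polynomial time. For a ring with $n$ nodes, $O(n^5|D|)$ time suffices.*

**Proof.** If the ends of every demand are at distance at most $\Delta$, the empty set is optimal. Otherwise, every feasible set contains some node $r$. By Lemma 2, the feasible sets are then exactly the sets $\{r\}\cup R'$, where $R'$ is a set of inner nodes of $G_r$ that is feasible for some $I(r,a,b)$.

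For each of the $n(n+1)^2$ triples $(r,a,b)$, use Theorem 1 to find a cheapest such $R'$. Return the cheapest of the resulting sets $\{r\}\cup R'$. Each path instance has at most $|D|+2$ demands, which gives the stated running time. □

### 3.3. Capacitated Edges

Theorem 2 does not extend to capacitated edges unless P = NP. In RLP-FON with one modulation level and the full bandwidth available, edge $e$ has $c(e)$ slots, and demand $d$ occupies $v_d$ of them each time it crosses $e$. Several demands may have the same ends. The following is the ring loading reduction of Cosares and Saniee (1994), restated for this model; see also Schrijver et al. (1998). It also gives a direct proof that RLP-FON is NP-hard, which is Theorem 1 of Yıldız and Karaşan (2017).

**Proposition 1.** *Deciding whether an RLP-FON instance is feasible is NP-hard, even on a three-node ring with one modulation level and all costs zero.*

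**Proof.** Given positive integers $w_1,\dots,w_k$ with sum $2W$, it is NP-complete to decide whether some of them sum to $W$ (Garey and Johnson 1979). Take a triangle with unit lengths, reach $2$, and $W$ slots on each edge. For each $d$, create a demand from node $1$ to node $2$ with $v_d=w_d$.

If some of the integers sum to $W$, route their demands directly and the others through node $3$. Conversely, in a feasible routing each demand first leaves node $1$ along one of two edges. Each of the two resulting groups has total size at most $W$, and hence exactly $W$. □

## 4. Conclusions

With uncapacitated edges and no usage cost, three nodes settle all routing decisions on a ring: one regenerator, and the farthest node it reaches in each direction. Demands with both ends in the region it reaches are served through that regenerator, and all other demands avoid it. What remains is a shortest path problem. The argument uses $\eta=0$ when it reroutes the dropped demands and when it charges each site only once, so we make no claim about positive usage costs.

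## References

Capar I, Kuby M, Leon VJ, Tsai Y-J (2013) An arc cover–path-cover formulation and strategic analysis of alternative-fuel station locations. *Eur. J. Oper. Res.* 227(1):142–151.

Chen S, Ljubić I, Raghavan S (2010) The regenerator location problem. *Networks* 55(3):205–220.

Cosares S, Saniee I (1994) An optimization problem related to balancing loads on SONET rings. *Telecommunication Systems* 3:165–181.

Flammini M, Marchetti-Spaccamela A, Monaco G, Moscardelli L, Zaks S (2011) On the complexity of the regenerator placement problem in optical networks. *IEEE/ACM Trans. Networking* 19(2):498–511.

Garey MR, Johnson DS (1979) *Computers and Intractability: A Guide to the Theory of NP-Completeness* (W.H. Freeman, New York).

Mertzios GB, Shalom M, Wong PWH, Zaks S (2013) Online regenerator placement. arXiv:1309.0195.

Schrijver A, Seymour P, Winkler P (1998) The ring loading problem. *SIAM J. Discrete Math.* 11(1):1–14.

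Sugishita N, Carvalho M, Atallah R (2024) The strength of flow refueling location problem formulations and an extension to cyclic routing. arXiv:2409.04554.

Yıldız B, Karaşan OE (2017) Regenerator location problem in flexible optical networks. *Oper. Res.* 65(3):595–620.
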